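# Counting Instances of the Weak Excluded Middle in Proofs of Strong Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Jongh and Hendriks showed that strong equivalence of propositional logic programs is captured by **KC**, intuitionistic logic with the axiom $\neg A\vee\neg\neg A$, and by no weaker intermediate logic. We study how many instances of this axiom it takes to derive a rule from a finite program. For normal programs and rules in $n\ge2$ atoms the worst case is exactly $\lceil\log_2\binom{n-2}{\lfloor n/2\rfloor-1}\rceil$, and deciding whether a given number of instances suffices is NEXP-complete. For disjunctive programs of length $N$ it is NEXP-hard even to tell whether one instance suffices or more than $N^\delta$ are needed, for some $\delta>0$. For each $k\ge1$ we also give disjunctive programs for which $k$ instances allow derivations of polynomial size, whereas derivations with $k-1$ instances exist but need $2^{N^{\Omega(1)}}$ lines.

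## 1 Introduction

A propositional *logic program* is a finite set of *rules* $A\to B$ whose body $A$ and head $B$ are built from atoms, $\bot$ and $\top$ with $\wedge$, $\vee$ and $\neg$. A rule is *disjunctive* if its body is a conjunction of literals and its head is a disjunction of atoms or $\bot$. It is *normal* if, moreover, its head is a single atom.

A set $X$ of atoms is an *answer set* of a program $\Pi$ if it is a minimal classical model of the reduct $\Pi^X$, in which each outermost negation in a body or head is replaced by its truth value in $X$. Two programs are *strongly equivalent* if they have the same answer sets whichever rules are added to both.

Lifschitz, Pearce and Valverde (2001) proved that strong equivalence is equivalence in the three-valued Gödel logic **G3**. De Jongh and Hendriks (2003) showed that it is enough to add the weak excluded middle $\neg A\vee\neg\neg A$ to intuitionistic logic **IPL**. The resulting logic **KC** is the weakest intermediate logic that will do. For normal programs this follows from their example

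$$p\wedge r\to s,\quad \neg p\to q,\quad \neg r\to q\ \vdash_{\bf KC}\ \neg s\to q. \tag{1}$$

So the logic cannot be weakened, but one may still try to use its axiom sparingly. Each instance is a case distinction, and such case distinctions are used to justify rewritings of programs (see Lierler 2019). It is known that one instance for each atom always suffices (Hosoi 1986). This is the *simple substitution property* of the axiom (see Hosoi and Sasaki 1990). For the full excluded middle, Ishihara (2014) investigated which atoms are needed. We know of no earlier study of the least number of instances of the weak excluded middle when $A$ may be any formula.

In this paper we will study that number, $w(\Pi,R)$, for derivations of a rule $R$ from a program $\Pi$. It turns out to be the logarithm of a chromatic number, rounded up. Put

$$\mathrm{sp}(n)=\Big\lceil\log_2\binom{n}{\lfloor n/2\rfloor}\Big\rceil=n-\tfrac12\log_2n+O(1).$$

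In $n\ge2$ atoms, the largest finite value of $w$ is exactly $n$ for arbitrary rules, $\mathrm{sp}(n)$ for disjunctive rules and $\mathrm{sp}(n-2)$ for normal rules (Theorem 10). Example (1) is the first member of an extremal family.

Our main result is that $w$ is very hard to determine, even roughly. Deciding whether $w(\Pi,R)\le k$, with $k$ part of the input, is NEXP-complete already for normal rules (Theorem 12). For disjunctive rules it is NEXP-complete for each fixed $k\ge1$. Moreover, for some $\delta>0$, it is NEXP-hard to distinguish $w\le1$ from $w>N^\delta$ on disjunctive inputs of length $N$ (Theorem 16). By comparison, strong equivalence is coNP-complete (see Pearce, Tompits and Woltran 2009), and derivability in **IPL** and in **KC** is in PSPACE.

Instances that are not needed for derivability may still be needed for short derivations. For $1\le k\le n$ we construct a disjunctive program of length polynomial in $n$ from which an atom follows in **IPL**. With $k$ instances the atom has a derivation of polynomial size, but with $k-1$ instances every Hilbert-style derivation has $2^{\Omega(n^{1/8})}$ lines (Theorem 19). The case $k=1$ is essentially the lower bound of Hrubeš (2007) for **IPL**. What is new is that the jump can be placed exactly at any prescribed instance.

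None of our lower bounds depends on the particular axiom. They hold for arbitrary axioms of **G3**, if one counts the formulas substituted for their letters.

## 2 Preliminaries

Formulas are built from atoms and $\bot$ with $\wedge,\vee,\to$. We write $\neg A$ for $A\to\bot$, and we identify the rule $\top\to B$ with $B$. A *valuation* is a set of atoms, read as a classical model.

**IPL** is sound and complete for finite Kripke models. **G3** is sound and complete for the *here-and-there models*, which consist of a root below one terminal node (see Chagrov and Zakharyaschev 1997). In a finite model, a node forces $\neg A$ iff $A$ is false at all terminal nodes above it.

**Fact 1** (Lifschitz et al. 2001; de Jongh and Hendriks 2003). *Two programs are strongly equivalent iff each rule of either is derivable from the other in **G3**. For a program $\Pi$ and a rule $R$, $\Pi\vdash_{\bf G3}R$ iff $\Pi\vdash_{\bf KC}R$.*

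We call $R$ *redundant* for $\Pi$ if $\Pi\vdash_{\bf G3}R$, that is, if $\Pi$ and $\Pi\cup\{R\}$ are strongly equivalent.

**Definition 2.** $w(\Pi,R)$ is the least $k$ for which there are formulas $A_1,\dots,A_k$ with

$$\Pi,\ \neg A_1\vee\neg\neg A_1,\ \dots,\ \neg A_k\vee\neg\neg A_k\ \vdash_{\bf IPL}R.$$

It is $\infty$ if there is no such $k$. By ${\bf G3}(A_1,\dots,A_k)$ we denote the set of all $C(A_1,\dots,A_k)$, where $C(p_1,\dots,p_k)$ is a theorem of **G3** with no atoms other than those shown.

A colouring of the vertices of a hypergraph $H$ is *proper* if no edge is monochromatic. The least number of colours in a proper colouring is $\chi(H)$.

A Boolean circuit $D(x,y)$ *presents* the set of strings $x$ such that $D(x,y)=1$ for some $y$. By introducing an atom for each gate, one obtains in polynomial time a set of clauses whose models, restricted to $x$, form the presented set.

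**Fact 3** (Papadimitriou and Yannakakis 1986; see Papadimitriou 1994, ch. 20). *Given a presentation of a set $\varphi$ of three-literal clauses, in variables indexed by $\{0,1\}^m$, it is NEXP-complete to decide whether $\varphi$ is satisfiable.*

For a graph $G$ on $n$ vertices, let $G^0=G$ and let $G^1$ be its complement. We say that $G$ has *type* $b$ if $G^b$ can be properly coloured with $\lceil\sqrt n\rceil-1$ colours. No graph has both types, since its $n$ vertices would receive $n$ distinct pairs of colours.

**Fact 4** (Hrubeš and Pudlák 2017; see Jeřábek 2023, Theorem 2.6). *A monotone circuit in the edge variables that outputs $b$ on all graphs of type $b$, for $b=0,1$, has size $2^{\Omega(n^{1/8})}$.*

## 3 Fans and colourings

Fix a finite set $\mathit{At}$ containing the atoms of $\Pi$ and $R$. Valuations will be subsets of $\mathit{At}$, and all other atoms are taken to be false.

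**Definition 5.** Let $\mathcal X$ be a nonempty set of valuations and $Y\subseteq\bigcap\mathcal X$. The *fan* $\langle Y,\mathcal X\rangle$ is the Kripke model with a root whose set of atoms is $Y$, below one terminal node for each $X\in\mathcal X$. We call $\mathcal X$ an *obstacle* if, for some $Y$, this root forces $\Pi$ but not $R$. The hypergraph $H(\Pi,R)$ has the valuations as vertices and the obstacles as edges.

Thus $R$ is redundant iff no obstacle is a singleton. In that case all members of an obstacle satisfy $R$, so the root forces the body of $R$ and not its head.

De Jongh and Hendriks reduce a model of **KC** to one node together with the terminal node above it. The last part of the next proof does the same for models with several terminal nodes.

**Theorem 6.** *The following are equivalent:*

1. $w(\Pi,R)\le k$;
2. *$\Pi\cup{\bf G3}(A_1,\dots,A_k)\vdash_{\bf IPL}R$ for some $A_1,\dots,A_k$;*
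3. *$H(\Pi,R)$ has a proper colouring with $2^k$ colours.*

*Hence $w(\Pi,R)=\lceil\log_2\chi(H(\Pi,R))\rceil$ if $R$ is redundant.*

*Proof.* Clearly 1 implies 2.

Assume 2, and colour each valuation by the truth values of $A_1,\dots,A_k$. Consider a fan whose terminal nodes all have the same colour. Define a here-and-there model in which $p_i$ holds at the root iff $A_i$ holds at the root of the fan, and at the terminal node iff $A_i$ holds at the terminal nodes of the fan. By induction, the same correspondence holds between any $C(p_1,\dots,p_k)$ and $C(A_1,\dots,A_k)$. So the root of the fan forces ${\bf G3}(A_1,\dots,A_k)$, and if it forces $\Pi$ then it forces $R$. This proves 3.

Assume 3, and take the colours to be strings of $k$ bits. Let $A_i$ be a formula over $\mathit{At}$ that is true in exactly the valuations whose colour has $i$-th bit 1. Suppose that these formulas do not witness 1. Then some node $u$ of a finite model forces $\Pi$, all $\neg A_i\vee\neg\neg A_i$ and the body of $R$, but not the head of $R$.

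Let $Y$ be the valuation at $u$, and $\mathcal X$ the set of valuations at terminal nodes above $u$. Then $\mathcal X$ is monochromatic and its members satisfy $\Pi$. The node $u$ and the root of $\langle Y,\mathcal X\rangle$ force the same atoms and the same negations, and hence the same bodies and heads. So $\mathcal X$ is an obstacle, a contradiction. ∎

**Corollary 7.** *Let **L** be obtained from **IPL** by adding schemes that are valid in **G3** and have at most $m$ letters each. Every derivation of $R$ from $\Pi$ in **L** contains at least $w(\Pi,R)/m$ distinct instances of these schemes.*

*Proof.* Any $j$ instances belong to ${\bf G3}(A_1,\dots,A_{mj})$, where the $A_i$ list the substituted formulas. ∎

Taking one instance for each atom amounts to giving each valuation its own colour. For disjunctive and normal rules fewer colours are enough.

**Lemma 8.** *Let $|\mathit{At}|=n\ge2$ and let $R$ be redundant for $\Pi$. If $\Pi$ and $R$ are disjunctive, then $w(\Pi,R)\le\mathrm{sp}(n)$. If they are normal, then $w(\Pi,R)\le\mathrm{sp}(n-2)$.*

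*Proof.* Suppose that an obstacle $\mathcal X$, with root $Y$, has a greatest element $X$ under inclusion. The roots of $\langle Y,\mathcal X\rangle$ and $\langle Y,\{X\}\rangle$ force the same literals. Since the rules are disjunctive, $\{X\}$ is then an obstacle, which is impossible.

So no chain is an obstacle. The subsets of an $n$-element set can be partitioned into $\binom n{\lfloor n/2\rfloor}$ chains (de Bruijn et al. 1951). Using these chains as colour classes gives the first bound.

Now let the rules be normal, let $R$ be $B\to q$, and assume that there is an obstacle, with root $Y$. The root of $\langle Y,\{\mathit{At}\}\rangle$ forces $\Pi$, because $\mathit{At}$ satisfies every normal rule, the root forces no negated atom, and $Y$ satisfies the negation-free rules of $\Pi$. This root therefore forces $R$. As $q\notin Y$, it does not force $B$, and so $B$ contains some negated atom $\neg s$.

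Every member of every obstacle satisfies $B$ and $R$, so it contains $q$ and omits $s$. It therefore suffices to partition the $2^{n-2}$ valuations of this kind into chains. ∎

**Lemma 9.** *Let $m\ge2$. There are normal $\Pi$ and $R$ in $m+2$ atoms, and disjunctive $\Pi$ and $R$ in $m$ atoms, such that $R$ is redundant and $w(\Pi,R)\ge\mathrm{sp}(m)$.*

*Proof.* Let $P$ be a set of $m$ atoms and $h=\lfloor m/2\rfloor$. Let $R$ be $\neg s\to q$, and let $\Pi$ consist of the following rules, for $U\subseteq P$:

$$\bigwedge U\to s\quad(|U|=h+1),\qquad\qquad \bigwedge_{p\in P\setminus U}\neg p\to q\quad(|U|=h).$$

If a node of a here-and-there model forces $\Pi$ and $\neg s$, the terminal node contains at most $h$ atoms of $P$. A rule of the second kind then yields $q$. So $R$ is redundant.

If $U$ and $U'$ are distinct $h$-element subsets of $P$, then $|U\cup U'|>h$. Hence $\{U\cup\{q\},U'\cup\{q\}\}$ is an obstacle with root $\emptyset$, and $\binom mh$ colours are needed.

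For the disjunctive case replace $s$ by $\bot$ and $q$ by $\bigvee P$ in $\Pi$, and let $R$ be $\bigvee P$. The same argument applies, with the obstacles $\{U,U'\}$. ∎

**Theorem 10.** *For $n\ge2$, the largest finite value of $w(\Pi,R)$ in $n$ atoms is $n$ for arbitrary rules, $\mathrm{sp}(n)$ for disjunctive rules and $\mathrm{sp}(n-2)$ for normal rules.*

*Proof.* The last two values come from Lemmas 8 and 9, together with $\mathrm{sp}(0)=\mathrm{sp}(1)=0$. For arbitrary rules $2^n$ colours suffice. They are needed if $\Pi=\emptyset$ and $R=\bigwedge_{p\in\mathit{At}}(\neg p\vee\neg\neg p)$, since any two distinct valuations then form an obstacle. ∎

For $m=2$ the normal program of Lemma 9 is example (1). That example has the least possible number of atoms: by Theorem 10, strongly equivalent normal programs in three atoms are equivalent in **IPL**.

The programs of Lemma 9 are long, but programs of linear length can need linearly many instances too. Take the rules $p_i\wedge r_i\to s$, $\neg p_i\to q_i$ and $\neg r_i\to q_i$ for $i\le k$, together with $q_1\wedge\dots\wedge q_k\to q$. The instances for $p_1,\dots,p_k$ yield $\neg s\to q$. Now consider the $2^k$ valuations consisting of $q$, all $q_i$, and exactly one of $p_i,r_i$ for each $i$. Two of them that differ at $i$ form an obstacle, with root $\{q_j\mid j\ne i\}$. So $w=k$.

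## 4 The complexity of counting instances

In this section $N$ is the total length of $\Pi$ and $R$. For a literal $l$ we write $\bar l$ for its complement, and for a clause $\kappa$ we put $\bar\kappa=\bigwedge_{l\in\kappa}\bar l$.

**Lemma 11.** *Deciding whether $w(\Pi,R)\le k$, given $\Pi$, $R$ and $k$, is in NEXP.*

*Proof.* Every obstacle contains one with at most $N+1$ members. To find it, keep an arbitrary member and, for each subformula $\neg A$ of a body or head that the root does not force, a member satisfying $A$. So we can guess a colouring of the at most $2^N$ valuations and inspect all fans with at most $N+1$ terminal nodes. This takes time $2^{O(N^2)}$. ∎

**Theorem 12.** *Deciding whether $w(\Pi,R)\le k$, given $k$ and normal $\Pi$ and $R$, is NEXP-complete.*

*Proof.* Let $\varphi$ be as in Fact 3, and take four copies $x^1,\dots,x^4$ of each variable $x$. Let $\psi$ consist of the clauses $l_1^1\vee l_2^2\vee l_3^3$ for $l_1\vee l_2\vee l_3$ in $\varphi$, and all clauses $\neg x^j\vee x^{j'}$, including those with $j=j'$. A set of at most $2^{m+2}$ literals that meets every clause of $\psi$ contains exactly one literal for each variable. So such a set exists iff $\varphi$ is satisfiable.

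A literal $l$ of $\psi$ is given by its copy $j$ and a string $u\in\{0,1\}^{m+1}$, consisting of its index and its sign. Using atoms $p_{j,i,b}$, put

$$P_l=\{p_{j,i,u_i}\mid 1\le i\le m+1\},\qquad P_C=\bigcup_{l\in C}P_l\quad(C\in\psi).$$

Two literals of $C$ in the same copy differ only in sign. Hence $P_l\subseteq P_C$ iff $l\in C$.

Construct a set $\Theta$ of clauses, in the atoms $p_{j,i,b}$ and auxiliary atoms, such that the sets of atoms $p_{j,i,b}$ that are *false* in models of $\Theta$ are exactly the sets $P_C$. We say that such a model codes $C$. Let $R$ be $\neg s\to q$, and let $\Pi$ consist of all rules

$$\bar\kappa\to s\quad(\kappa\in\Theta),\qquad \neg p_{j,i,b}\to q_{j,i},\qquad \bigwedge_iq_{j,i}\to q.$$

If the root of a fan forces $\Pi$ and $\neg s$, then every terminal node codes a clause. If these clauses have a common literal, the root forces $q$. So $R$ is redundant, and every obstacle consists of codes of clauses without a common literal.

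Conversely, for each $C\in\psi$ let $X_C$ consist of a code of $C$, all $q_{j,i}$ and $q$. Take a nonempty set of clauses without a common literal, and let $\mathcal X$ be the set of their valuations $X_C$. Let $Y$ consist of the $q_{j,i}$ for which some $p_{j,i,b}$ is false throughout $\mathcal X$. For no $j$ does $Y$ contain all $q_{j,i}$, as that would give a common literal. So $\mathcal X$ is an obstacle with root $Y$.

It follows that $\chi(H(\Pi,R))$ is the least number of literals meeting all clauses of $\psi$. By Theorem 6, $w(\Pi,R)\le m+2$ iff $\varphi$ is satisfiable. ∎

Disjunctive programs can express much more general colouring problems. A *presented hypergraph* has vertex set $\{0,1\}^\ell$ and edges with between 2 and $d$ elements. It is given by a presentation of the set of $d$-tuples that list an edge, repetitions being allowed. The next proof combines the codes of Kautz and Singleton (1964) with the saturation technique of Eiter and Gottlob (1995).

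**Lemma 13.** *From a presented hypergraph $H$ one can construct in polynomial time a disjunctive program $\Pi$ and an atom $g$, redundant for $\Pi$, such that $w(\Pi,g)=\lceil\log_2\chi(H)\rceil$.*

*Proof.* Take a prime $\pi$ with $d\ell<\pi\le2d\ell$, and let $J=\mathbb F_\pi^2$. For a vertex $u$, let $C_u\subseteq J$ be the graph of the polynomial with coefficient sequence $u$. Two such graphs share fewer than $\ell$ points, so none is covered by $d$ others. Hence, for an edge $e$ and a set $e'$ of vertices,

$$\bigcup_{u\in e'}C_u=\bigcup_{u\in e}C_u\quad\text{implies}\quad e'=e. \tag{2}$$

Write $U_e$ for the union on the right.

Construct two sets of clauses in disjoint sets of variables. The first, $\Theta$, has variables $p_j$ for $j\in J$, and the sets $\{j\mid p_j\text{ is true}\}$ in its models are exactly the $C_u$. The second, $\Psi$, has variables $y_j$ for $j\in J$, and the sets $\{j\mid y_j\text{ is true}\}$ in its models are exactly the $U_e$. Both may have auxiliary variables.

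Take new atoms $g$ and $p'_j$, and a new atom $[l]$ for each literal $l$ in the variables of $\Psi$. With $j$ ranging over $J$ and $y$ over the variables of $\Psi$, the rules of $\Pi$ are

$$\begin{array}{ll}
\bar\kappa\to\bot\quad(\kappa\in\Theta),\qquad & p_j\wedge p'_j\to\bot,\\[2pt]
{[y]}\vee[\neg y], & \bigwedge_{l\in\kappa}[\bar l\,]\to g\quad(\kappa\in\Psi),\\[2pt]
{[y_j]}\wedge\neg p_j\to g, & [\neg y_j]\to p'_j\vee g.
\end{array}$$

Suppose that the root of a fan forces $\Pi$ but not $g$. Each terminal node satisfies $\Theta$, and so codes a vertex. For each $y$ choose one of $[y]$, $[\neg y]$ that holds at the root. The choices form a model of $\Psi$, which describes some $U_e$.

If $j\in U_e$, the root does not force $\neg p_j$, so some terminal node contains $p_j$. If $j\notin U_e$, the root forces $p'_j$, so no terminal node contains $p_j$. By (2), the vertices coded by the terminal nodes are exactly those of $e$. Since $|e|\ge2$, this also shows that $g$ is redundant.

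Conversely, let $X_u$ consist of a model of $\Theta$ coding $u$, the atoms $p'_j$ with $j\notin C_u$, all atoms $[l]$, and $g$. For an edge $e$, take a model of $\Psi$ describing $U_e$. Let $Y$ consist of the $[l]$ with $l$ true in this model and the $p'_j$ with $j\notin U_e$. The root of $\langle Y,\{X_u\mid u\in e\}\rangle$ forces all six kinds of rules, and it does not force $g$.

So proper colourings transfer in both directions between $H$ and $H(\Pi,g)$, and Theorem 6 applies. ∎

It remains to show that the chromatic number of a presented hypergraph is hard to approximate. For explicitly given hypergraphs with edges of constant size, an analogous gap is quasi-NP-hard (Khot and Saket 2017; Huang 2015). Our edges may have polynomial size, and this allows a direct proof without probabilistically checkable proofs. We start with a lemma in the spirit of the combinatorial gap theorem of Barto and Kozik (2022). Its hypothesis is different, and it is essential for us that its bound is polynomial.

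**Lemma 14.** *Let $r\ge2$, and let $\Phi$ be a finite unsatisfiable set of clauses with at most $r$ variables each. Call a partial assignment* live *if it falsifies no clause of $\Phi$. Suppose that every set of variables has fewer than $r$ live assignments. Then there is a decision tree with at most $2r^4$ leaves, none of which is live.*

*Proof.* Let $S$ be a minimal set of variables without a live assignment. We claim that $|S|<2r^3$.

For each $i\in S$ choose a live assignment $\sigma_i$ to $S\setminus\{i\}$. Write $i\sim j$ if $\sigma_i$ and $\sigma_j$ have a common extension to $S$. Each of the two extensions of $\sigma_i$ falsifies a clause, and if it also extends $\sigma_j$, that clause contains the variable $j$. So for each $i$ there are at most $2r$ elements $j$ with $i\sim j$. Whenever $i\not\sim j$, fix a variable $v(i,j)\in S\setminus\{i,j\}$ on which $\sigma_i$ and $\sigma_j$ differ.

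Choose $i_1,\dots,i_r\in S$ uniformly and independently. For $a<b$, the probability that $i_a\sim i_b$ is at most $2r/|S|$. The probability that $v(i_a,i_b)$ is defined and is one of the other choices is at most $r/|S|$. If $|S|\ge2r^3$, these probabilities, summed over all pairs, total less than 1. For some choice, then, $\sigma_{i_1},\dots,\sigma_{i_r}$ restrict to $r$ distinct live assignments to $S\setminus\{i_1,\dots,i_r\}$. This contradiction proves the claim.

Now query the variables of $S$ in a fixed order, stopping as soon as the assignment is no longer live. Each level has at most $r-1$ inner nodes, so there are at most $(r-1)|S|+1\le2r^4$ leaves. ∎

The next construction uses random curves, as is customary in the local decoding of polynomial codes (see Sudan, Trevisan and Vadhan 2001).

**Lemma 15.** *Given $\varphi$ as in Fact 3 and $t\ge1$ in unary, one can construct in polynomial time a presented hypergraph $H$ such that $\chi(H)\le2$ if $\varphi$ is satisfiable, and $\chi(H)>2^t$ otherwise.*

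*Proof.* Let $r=t+4$ and $\mu=r(m+1)$. A *cube* is a conjunction of $r$ literals in the variables of $\varphi$, repetitions being allowed. We identify the cubes with the strings in $\{0,1\}^\mu$. Two cubes *clash* if one contains the complement of a literal of the other.

Let $b$ be the least number of the form $2\cdot3^j$ with $2^b\ge2^{t+2}r\mu$. Then $F=\mathbb F_2[Z]/(Z^b+Z^{b/2}+1)$ is a field with $2^b$ elements. Fix an $\mathbb F_2$-linear map $\theta:F\to\mathbb F_2$ with $\theta(1)=1$, and distinct $a_1,\dots,a_r\in F$. The polynomials over $F$ in one variable of degree at most $r\mu$ form an $\mathbb F_2$-vector space $\mathcal P$ of dimension $D=b(r\mu+1)$.

The vertex set of $H$ is $F^\mu\times F$. A *certificate* consists of

- pairwise clashing cubes $c_1,\dots,c_r$ and a nonempty set $I\subseteq\{1,\dots,r\}$,
- a curve $\gamma:F\to F^\mu$, given by polynomials of degree at most $r$, with $\gamma(a_i)=c_i$ for all $i$,
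- a set $E\subseteq F^2$ with at most $D+1$ elements,

such that for every $h\in\mathcal P$:

$$\text{if }\theta(\lambda h(a))\text{ is the same for all }(a,\lambda)\in E,\text{ then }\sum_{i\in I}\theta(h(a_i))=0. \tag{3}$$

Condition (3) can be checked by linear algebra. The certificate *excludes* the cubes $c_i$ with $i\in I$. Its *support* is the set of vertices $(\gamma(a),\lambda)$ with $(a,\lambda)\in E$.

Let $d=2r^4(D+1)$. A set $e$ of between 2 and $d$ vertices is an edge if there is a decision tree with at most $2r^4$ leaves, each of which falsifies a clause of $\varphi$ or satisfies a cube excluded by a certificate with support in $e$. The tree, the clauses and the certificates can be guessed and checked in polynomial time. This gives a presentation of $H$.

*Suppose that $\sigma$ satisfies $\varphi$.* Let $f:F^\mu\to F$ be the multilinear polynomial whose value at each cube is the truth value of that cube under $\sigma$. Give the vertex $(z,\lambda)$ the colour $\theta(\lambda f(z))$.

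If a certificate has monochromatic support, then (3) applies to $h=f\circ\gamma$. So $\sigma$ satisfies an even number of the excluded cubes. Since they clash, it satisfies none of them. Following $\sigma$ through the decision tree of an edge, we see that the edge cannot be monochromatic.

*Suppose that $\varphi$ is unsatisfiable.* Let $K$ contain at least a fraction $2^{-t}$ of the vertices. It suffices to show that $K$ contains an edge. We first prove that any pairwise clashing cubes $c_1,\dots,c_r$ have a certificate with support in $K$.

Let $\gamma_0$ be the curve of degree less than $r$ with $\gamma_0(a_i)=c_i$. Put $\gamma(a)=\gamma_0(a)+z\prod_i(a-a_i)$ for a random $z\in F^\mu$. For $a\notin\{a_1,\dots,a_r\}$ the point $\gamma(a)$ is uniformly distributed. So we can fix $z$ such that

$$E^*=\{(a,\lambda)\in F^2\mid(\gamma(a),\lambda)\in K\}$$

has density at least $2^{-t}(1-r/|F|)\ge2^{-t-1}$.

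Let $W$ be the space of those $h\in\mathcal P$ for which $\theta(\lambda h(a))$ is constant on $E^*$. Let $W_0$ be the subspace, of codimension at most 1, where the constant is 0. For uniformly chosen $a,\lambda\in F$ and $h\in W_0$ we have

$$2^{-t-1}\ \le\ \mathbb E\,(-1)^{\theta(\lambda h(a))}\ =\ \Pr[h(a)=0]\ \le\ \frac1{|W_0|}+\frac{r\mu}{|F|}.$$

The first inequality holds because the average over $h$ is always 0 or 1, and is 1 on $E^*$. The equality comes from averaging over $\lambda$. The last inequality holds because a nonzero $h$ has at most $r\mu$ roots.

It follows that $|W_0|\le2^{t+2}$, so $\dim W\le t+3<r$. The $r$ functionals $h\mapsto\theta(h(a_i))$ are therefore linearly dependent on $W$, which gives us $I$. Moreover, $W$ is already defined by some $E\subseteq E^*$ with at most $D+1$ elements. This is the required certificate.

Let $\Phi$ consist of $\varphi$ and the negations of all cubes excluded by certificates with support in $K$. Any $r$ distinct assignments to a set of variables remain distinct on some $r-1$ or fewer of these variables. So they satisfy $r$ pairwise clashing cubes, one each, and one of the cubes is excluded. Hence Lemma 14 applies to $\Phi$.

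The resulting tree uses at most $2r^4$ certificates, whose supports together have at most $d$ vertices, all in $K$. As $|K|\ge2$, the set $K$ contains an edge. ∎

**Theorem 16.** *Let $\Pi$ range over disjunctive programs and $g$ over atoms redundant for $\Pi$.*

1. *For each fixed $k\ge1$, deciding whether $w(\Pi,g)\le k$ is NEXP-complete.*
2. *There is a $\delta>0$ such that it is NEXP-hard to distinguish $w(\Pi,g)\le1$ from $w(\Pi,g)>N^\delta$.*

*Proof.* Lemmas 15 and 13 produce $\Pi$ and $g$ with $w\le1$ if $\varphi$ is satisfiable, and $w>t$ otherwise. For part 1 take $t=k$ and use Lemma 11. For part 2 let $t$ be the size of the presentation of $\varphi$. Then $N\le t^{1/\delta}$ for a constant $\delta>0$. ∎

Since NP $\ne$ NEXP, no polynomial-time algorithm can make the distinction in part 2.

Theorem 16 does not extend to normal rules unless NEXP $=\Sigma_2^p$. To see this, let $\Pi$ and a redundant rule $R=(B\to q)$ be normal. For a set $U$ of atoms, let $Y_U$ be the least model of $\Pi^U$ that contains the unnegated atoms of $B$. A nonempty set $\mathcal X$ with union $U$ is an obstacle iff its members satisfy $\Pi$ and $B$, and $q\notin Y_U$. Indeed, the root of an obstacle contains $Y_U$, and under these conditions $Y_U$ can itself serve as the root.

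Since $Y_U$ shrinks as $U$ grows, $w(\Pi,R)\le k$ iff there are at most $2^k$ sets $U$ with $q\in Y_U$ such that every model of $\Pi$ and $B$ is contained in one of them. For fixed $k$ this is a $\Sigma_2^p$ condition.

## 5 Instances and the length of derivations

In this section a *derivation* is a sequence of formulas, each of which is a hypothesis, follows from earlier lines by modus ponens, or is an instance of one of the following axioms of **IPL**:

$$\begin{array}{l}
A\to(B\to A),\qquad (A\to(B\to C))\to((A\to B)\to(A\to C)),\qquad \bot\to A,\\[2pt]
A\wedge B\to A,\qquad A\wedge B\to B,\qquad A\to(B\to A\wedge B),\\[2pt]
A\to A\vee B,\qquad B\to A\vee B,\qquad (A\to C)\to((B\to C)\to(A\vee B\to C)).
\end{array}$$

Our programs are adapted from the tautologies of Hrubeš (2007), in the symmetric form used by Jeřábek (2023). Let $n\ge2$ and $m=\lceil\sqrt n\rceil-1$. A *block* with goal $g_i$ has the following rules, for $b\in\{0,1\}$, vertices $v\le n$, pairs $u<v\le n$ and colours $j\le m$:

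$$g_i\vee(e^0_{uv}\vee e^1_{uv}),\qquad a^b\wedge\bigwedge_{j\le m}\neg c^b_{vj}\to\bot,\qquad c^b_{uj}\wedge c^b_{vj}\wedge e^b_{uv}\to\bot,\qquad \neg a^b\to g_i.$$

Here $e^b_{uv}$ is read as "$uv$ is an edge of $G^b$", and $a^b$ as "the atoms $c^b_{vj}$ colour $G^b$". The program $\Pi_{n,k}$ consists of $k$ blocks in disjoint sets of atoms, with goals $g_1,\dots,g_k$, and the rule $g_1\wedge\dots\wedge g_k\to g$.

**Lemma 17.** *$\Pi_{n,k}\vdash_{\bf IPL}g$. From $\Pi_{n,k}$ and $k$ instances of the weak excluded middle, $g$ has a derivation of size polynomial in $n$ and $k$.*

*Proof.* We derive each $g_i$ in its own block. Distinguishing cases on the first rules, we obtain either $g_i$ or one of $e^0_{uv},e^1_{uv}$ for every pair. In the latter case the chosen atoms describe a graph that is not of type $b$, for some $b$. Then $\neg a^b$ follows classically, and by Glivenko's theorem intuitionistically. This gives $g_i$.

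For the short derivation, first derive $g_i\vee\bigwedge_{u<v}(e^0_{uv}\vee e^1_{uv})$. Under the second disjunct, $a^0\wedge a^1$ implies that each of the $n$ vertices has a pair of colours and that no two vertices share a pair. Since $m^2<n$, this has a classical refutation of polynomial size (Buss 1987). Glivenko's translation increases the size only polynomially, so we obtain $\neg(a^0\wedge a^1)$ in **IPL**. The instance $\neg a^0\vee\neg\neg a^0$ now gives $\neg a^0\vee\neg a^1$, and hence $g_i$. ∎

For the lower bound we extract monotone circuits with a version of Kleene's slash, following Jeřábek (2023). The additional point is that the slash validates the axioms of **G3** once the truth values of the substituted formulas are fixed. A *test graph* is a graph of type 0 or 1.

**Lemma 18.** *Suppose that $g$ has a derivation with $L$ lines from $\Pi_{n,k}\cup{\bf G3}(A_1,\dots,A_{k-1})$. Then the $k$-tuples of test graphs can be divided into at most $2^{k-1}$ classes with the following property. For each class and each $i\le k$ there is a monotone circuit $M$ of size $O(L^2)$ such that $M(G_i)$ is the type of $G_i$ for all $(G_1,\dots,G_k)$ in the class.*

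*Proof.* With each tuple we associate a valuation containing $g$ and all $g_i$. If $G_i$ has type $b$, the other true atoms of block $i$ are $a^b$, the atoms $c^b_{vj}$ describing a proper colouring of $G_i^b$, the atoms $e^b_{uv}$ with $uv\in G_i^b$, and all atoms $e^{1-b}_{uv}$. This valuation satisfies $\Pi_{n,k}$, and hence every line of the derivation. Classify the tuples by the truth values of $A_1,\dots,A_{k-1}$ in their valuations.

Fix a nonempty class and an index $i$. From now on $a^b$ and $e^b_{uv}$ are the atoms of block $i$. Let $\Gamma$ be the set of formulas true in all valuations of the class. For a set $Z$ of atoms, let $T(Z)$ be the least set containing $\Gamma\cup Z$ that has the following closure property: for each line of the form

$$(A\to(B\to C))\to((A\to B)\to(A\to C)),$$

if it contains $A$ and $A\to B$ then it contains $B$.

Let $Z_G$ consist of the $e^0_{uv}$ with $uv\in G$ and all $e^1_{uv}$. Put $M(G)=1$ iff $\neg a^0\in T(Z_G)$. There are at most $L$ closure conditions, so the closure is reached in $L$ rounds. Hence $M$ has a monotone circuit of size $O(L^2)$, in which membership in $\Gamma$ is given by constants.

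Take a tuple in the class, with valuation $X$. If $G_i$ has type 0, then all of $T(Z_{G_i})$ is true in $X$, while $\neg a^0$ is false. So $M(G_i)=0$.

If $G_i$ has type 1, put $Z=\{e^b_{uv}\mid b\in\{0,1\},\ uv\in G_i^b\}$ and $T=T(Z)$. All of $T$ is true in $X$, so $\neg a^1\notin T$. Since $Z\subseteq Z_{G_i}$, it suffices to prove $\neg a^0\in T$. Assume the contrary.

Define a property $|A$ of formulas by recursion, writing $\|A$ for "$|A$ and $A\in T$":

- $|p$ iff the atom $p$ is neither $g_i$ nor $g$, and not $|\bot$;
- $|(A\wedge B)$ iff $|A$ and $|B$;
- $|(A\vee B)$ iff $\|A$ or $\|B$;
- $|(A\to B)$ iff $\|A$ implies $|B$.

Every line lies in $\Gamma\subseteq T$. We show by induction that $|A$ holds for every line $A$. This is absurd for the last line, $g$.

The case of modus ponens is immediate. For the second axiom, assume $\|(A\to(B\to C))$, $\|(A\to B)$ and $\|A$. Then $|(B\to C)$ and $|B$, and $B\in T$ by closure. Hence $|C$. The other axioms follow directly from the definition.

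Next consider the rules of $\Pi_{n,k}$. A rule with head $\bot$ has a body that is false in $X$, and so is not in $T$. The remaining rules of a block $j\ne i$ are settled by $\|g_j$. In block $i$, the bodies $\neg a^0$ and $\neg a^1$ are not in $T$. Also $\|(e^0_{uv}\vee e^1_{uv})$, since this formula is in $\Gamma$ and one of its disjuncts is in $Z$. For the final rule, $|(g_1\wedge\dots\wedge g_k)$ fails because $|g_i$ does.

Lastly, a formula $C(A_1,\dots,A_{k-1})$ has the same truth value throughout the class, so it belongs to $T$ iff it is true in $X$. Define a here-and-there model in which $p_j$ holds at the terminal node iff $A_j$ is true in $X$, and at the root iff $\|A_j$. By induction on $C$, we have $\|C(A_1,\dots,A_{k-1})$ iff the root forces $C$. In the step for implication one uses that, for formulas of this form, if an implication and its antecedent are in $T$ then so is its consequent. Thus $\|A$ for all $A\in{\bf G3}(A_1,\dots,A_{k-1})$. ∎

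The classes may be arbitrarily complicated, and a circuit of Lemma 18 need not be correct outside its class. We combine the circuits by the minimax argument known from hard-core distributions (Impagliazzo 1995).

**Theorem 19.** *Let $n\ge2$ and $1\le k\le n$. The disjunctive program $\Pi_{n,k}$ has length polynomial in $n$, and $w(\Pi_{n,k},g)=0$. With $k$ instances of the weak excluded middle, $g$ has a derivation from $\Pi_{n,k}$ of size polynomial in $n$. With $k-1$ instances, or more generally with any set ${\bf G3}(A_1,\dots,A_{k-1})$, every derivation has $2^{\Omega(n^{1/8})}$ lines, uniformly in $k$.*

*Proof.* By Lemma 17 only the lower bound remains. Apply Lemma 18 to a derivation with $L$ lines.

Take any probability distribution on the test graphs, and draw $G_1,\dots,G_k$ independently. Some class has probability at least $2^{1-k}$, and on that class all $k$ of its circuits are correct. The $i$-th circuit sees only $G_i$. By independence, one of the circuits is therefore correct with probability at least

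$$2^{(1-k)/k}=\tfrac12\cdot2^{1/k}\ \ge\ \tfrac12+\tfrac1{3k}.$$

By the minimax theorem there is a distribution on the circuits of Lemma 18 under which *each* test graph is classified correctly with probability at least $\frac12+\frac1{3k}$. By Hoeffding's inequality, the majority of $O(k^2n^2)$ independently drawn circuits errs on a given test graph with probability less than $2^{-n^2}$. So some such majority is correct on all test graphs.

Majority has monotone circuits of polynomial size. We thus obtain a monotone circuit of size $n^{O(1)}L^2$ that separates the two types, and Fact 4 gives the bound. ∎

Observe that $H(\Pi_{n,k},g)$ has no edges, so the threshold in Theorem 19 is independent of the chromatic number of Theorem 6. Its proof makes essential use of disjunctive heads, and we do not know whether such a threshold also occurs for normal programs.

## References

Barto, L. and Kozik, M. 2022. Combinatorial gap theorem and reductions between promise CSPs. *Proc. SODA 2022*. arXiv:2107.09423.

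Buss, S. R. 1987. Polynomial size proofs of the propositional pigeonhole principle. *Journal of Symbolic Logic* 52.

Chagrov, A. and Zakharyaschev, M. 1997. *Modal Logic*. Oxford University Press.

de Bruijn, N. G., van Ebbenhorst Tengbergen, C. and Kruyswijk, D. 1951. On the set of divisors of a number. *Nieuw Archief voor Wiskunde* 23.

de Jongh, D. and Hendriks, L. 2003. Characterization of strongly equivalent logic programs in intermediate logics. *Theory and Practice of Logic Programming* 3. arXiv:cs/0206005.

Eiter, T. and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: propositional case. *Annals of Mathematics and Artificial Intelligence* 15.

Hosoi, T. 1986. Pseudo two-valued evaluation method for intermediate logics. *Studia Logica* 45.

Hosoi, T. and Sasaki, K. 1990. Finite logics and the simple substitution property. *Bulletin of the Section of Logic* 19.

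Hrubeš, P. 2007. A lower bound for intuitionistic logic. *Annals of Pure and Applied Logic* 146.

Hrubeš, P. and Pudlák, P. 2017. Random formulas, monotone circuits, and interpolation. *Proc. FOCS 2017*.

Huang, S. 2015. $2^{(\log N)^{1/10-o(1)}}$ hardness for hypergraph coloring. arXiv:1504.03923.

Impagliazzo, R. 1995. Hard-core distributions for somewhat hard problems. *Proc. FOCS 1995*.

Ishihara, H. 2014. Classical propositional logic and decidability of variables in intuitionistic propositional logic. *Logical Methods in Computer Science* 10.

Jeřábek, E. 2023. A simplified lower bound for implicational logic. arXiv:2303.15090 (version of October 2024).

Kautz, W. H. and Singleton, R. C. 1964. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory* 10.

Khot, S. and Saket, R. 2017. Hardness of coloring 2-colorable 12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors. *SIAM Journal on Computing* 46.

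Lierler, Y. 2019. Strong equivalence and program structure in arguing essential equivalence between logic programs. arXiv:1901.09127.

Lifschitz, V., Pearce, D. and Valverde, A. 2001. Strongly equivalent logic programs. *ACM Transactions on Computational Logic* 2.

Papadimitriou, C. H. 1994. *Computational Complexity*. Addison-Wesley.

Papadimitriou, C. H. and Yannakakis, M. 1986. A note on succinct representations of graphs. *Information and Control* 71.

Pearce, D., Tompits, H. and Woltran, S. 2009. Characterising equilibrium logic and nested logic programs: reductions and complexity. *Theory and Practice of Logic Programming* 9. arXiv:0906.2228.

Sudan, M., Trevisan, L. and Vadhan, S. 2001. Pseudorandom generators without the XOR lemma. *Journal of Computer and System Sciences* 62.
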